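# STEADY-STATE LATENCY IN FINITE FORWARD-BACKWARD MARKOV DECISION PROCESSES: THE PRICE OF NO MEMORY AND THE POWER OF ONE BIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward-Backward Markov Decision Processes (FB-MDPs) combine forward rewards with quantities, such as expected latency, that obey a time-reversed recursion. The algorithm proposed for them, FB-MOAC, searches over stationary policies that see only the forward state. This work determines the cost of that restriction for undiscounted steady-state objectives, a finite forward MDP with state space $\mathcal S$, and $N$ latency recursions with unit slots. If no forward reward may be lost, the worst-case latency ratio between such policies and history-dependent ones is exactly $2|\mathcal S|$. Our main result is that $N$ bits of randomized memory reduce the ratio to $\mathcal O(N)$, independently of the forward MDP. In particular, one bit gives a universal constant for a single latency. For deterministic forward dynamics, $N$ bits give a universal constant for every $N$, and $\Omega(N)$ bits are necessary for this when the number of forward objectives is unrestricted. The bounds with memory are existence results.

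## 1 INTRODUCTION

Reinforcement Learning (RL) usually searches over policies that depend on the current state alone. This is justified by a classical fact: such a policy can reproduce the state-action frequencies of a history-dependent one, and hence all its additive rewards (Derman & Strauch, 1966; Altman, 1999).

Latency is not an additive reward of this kind. If a transmission in slot $t$ fails with probability $O(a_t)$, the expected waiting time satisfies $L(t)=1+O(a_t)L(t+1)$, which runs backward in time. Recursions of this form, arising in computation offloading and wireless caching, led Anonymous (n.d.) to introduce FB-MDPs and the actor-critic algorithm FB-MOAC; see also Amidzadeh & Di Francesco (2025). The actor of Anonymous (n.d.) is a stationary distribution $\pi_\theta(\cdot|s_t)$ conditioned on the forward state, and the convergence guarantees concern Pareto optimality within that class. They do not say how far the class lies from the true Pareto front.

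Such gaps have been studied for the age of information, whose steady-state mean equals the mean latency. Stationary randomized scheduling loses a factor of at most 2 when there is no forward state (Kadota et al., 2018). For an agent moving on a graph, the guarantee for random walks grows with their mixing time (Tripathi et al., 2019). Neither result covers general stochastic forward dynamics or competing forward rewards.

We treat both, for finite forward MDPs with $N$ unit-slot latencies in the undiscounted steady state. All comparisons require that no forward reward decreases. Our contributions are as follows.

(1) We show that stationary forward-state policies lose a worst-case factor of exactly $2|\mathcal S|$ in latency. The lower bound needs only two actions per state, one forward reward and one latency.

(2) We prove that some controller with $N$ bits of memory loses a factor of at most $3\cdot10^4N$. The bound does not depend on the number of states, the mixing time or the tails of the waiting times.

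(3) For deterministic forward dynamics, we improve this factor to 520. Conversely, with one forward objective per state-action pair, $b\ge1$ bits can be forced to lose a factor of $\sqrt{N/b}/100$.

Notation: A prime denotes the value of a process in the next slot. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For a function $\phi$ of the forward state, $P\phi(s,a)$ is the expectation of $\phi(s')$ given $(s,a)$.

## 2 PRELIMINARIES

We first describe the model and then the sense in which one policy approximates another.

### 2.1 FB-MDPs with Latency Dynamics

The forward process has a finite state space $\mathcal S$, a finite set of actions at each state, transition probabilities $P_f(s'|s,a)$ and a reward vector $\boldsymbol r^f(s,a)$ of any dimension. Actions at different states are regarded as distinct. Each file $n\in\{1,\dots,N\}$ has an outage probability $O_n(a)\in[0,1]$. The backward state consists of the latencies

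$$L_n(t)=1+O_n(a_t)\,L_n(t+1),\tag{1}$$

and the backward rewards are $-L_n(t)$. This is an action-coupled FB-MDP. Eq. (1) is the backward dynamics of both examples in Appendix E of Anonymous (n.d.) when all durations equal one slot.

### 2.2 Steady-State Policies and Pareto Approximation

A *steady-state policy* is a stationary process $(s_t,a_t)_{t\in\mathbb Z}$ in which $s_{t+1}$ has law $P_f(\cdot|s_t,a_t)$ given the history up to slot $t$. Actions may depend on the entire history. Its *occupancy* is $d(s,a)=\mathbb P(s_0=s,a_0=a)$, with marginal $d(s)$. Its objectives are the mean forward reward $\sum_{s,a}d(s,a)\boldsymbol r^f(s,a)$ and the mean latencies

$$\ell_n=\mathbb E\,L_n(0),\qquad L_n(t)=\sum_{j\ge0}\ \prod_{v=t}^{t+j-1}O_n(a_v).$$

A *reference policy* is a steady-state policy with all $\ell_n$ finite. Appendix E relates these objectives to long finite horizons.

A *$b$-bit controller* has a memory $m$ with at most $2^b$ values. It draws $a$ from a fixed distribution given $x=(s,m)$, and draws $m'$ from a fixed distribution given $(x,a,s')$. Together with an invariant law of the chain $x_t$, it defines a steady-state policy. It observes neither the backward state nor the outcome of any transmission. A *forward-state policy* is a 0-bit controller.

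A policy *$c$-approximates* a reference policy if its mean forward reward is at least as large in every coordinate and each of its mean latencies is at most $c$ times as large.

## 3 A CONTROLLER WITH ONE BIT PER LATENCY

We begin with two lemmas about a single file, whose index we omit. Given the trajectory, draw independent indicators $B_t$ with $\mathbb P(B_t=1)=O(a_t)$. A slot with $B_t=0$ is a *success*. The successes cut time into *runs*, each of which ends with its only success. The mean latency is the expected number of slots from slot 0 to the end of its run, inclusive. States and actions of probability zero are discarded throughout.

**Lemma 3.1.** *Consider a controller that can reach an action with $O<1$ from every $x$. Then $h(x)=\mathbb E[L(0)\,|\,x_0=x]$ is finite. With $H=\mathbb Eh$ and $e=B(h'-h)^2+(1-B)(h^2+h'^2)$, we have*

$$\mathbb Ee=2H,\qquad \mathbb E(h'-h)^2\le2H,\qquad \mathbb E[\lambda(x)(h^2-h'^2)]\le2H\tag{2}$$

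*for every function $\lambda$ with values in $[0,1]$. The hypothesis holds whenever $(x,a,x')$ has the same law as in some stationary process with finite mean latency.*

**Lemma 3.2.** *Consider a reference policy with occupancy $d$ and mean latency $\ell$. Let $w:\mathcal S\to(0,\infty)$ and $\phi=w^2$. Let $M_t$ be the maximum of $\phi(s_u)$ over the slots $u\le t$ in the run of $t$. Then*

$$(\mathbb Ew)^2\le2\ell\;\mathbb E[(1-B)M],\tag{3}$$

$$\mathbb E[(1-B)M]\le2\,\mathbb E[(1-B)\phi']+D(\phi)+4\,\mathbb E(w'-w)^2,\tag{4}$$

*where $D(\phi)=\sum_{s,a}d(s,a)\,|\phi(s)-P\phi(s,a)|$.*

*Proof.* Both lemmas are proved in Appendix B. □

**Remarks.** The right side of Eq. (4) depends on the policy only through $d$, so it can be evaluated under any controller with that occupancy. We will construct such a controller, together with a function $w$ for which $H=\mathcal O(\mathbb Ew)$ and the right side of Eq. (4) is $\mathcal O(NH)$. Eq. (3) then gives $H=\mathcal O(N\ell)$.

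### 3.1 Actor and Memory Update

Fix the occupancy $d$ of a reference policy and set $\kappa=1/(3N)$. The memory is $m\in\{-1,1\}^N$. The parameters are numbers $\xi_n(s,a)\in[-\kappa,\kappa]$, and the intended invariant law is

$$\mu(s,m,a)=2^{-N}d(s,a)\Big(1+\sum_nm_n\xi_n(s,a)\Big).\tag{5}$$

Define

$$\alpha_n(s)=\sum_{\tilde s,a}d(\tilde s,a)\xi_n(\tilde s,a)P_f(s|\tilde s,a),\qquad\beta_n(s)=\sum_ad(s,a)\xi_n(s,a),\qquad\sigma_n=\beta_n-\alpha_n.$$

Both $|\alpha_n(s)|$ and $|\beta_n(s)|$ are at most $\kappa d(s)$. Under $\mu$, the mass arriving at $s$ with memory $m$ is $\nu(s,m)=2^{-N}\big(d(s)+\sum_nm_n\alpha_n(s)\big)$. Table 1 describes the controller.

Table 1: One slot of the controller

| Step | Operation |
|---|---|
| 1 | In $(s,m)$, draw $a$ with probability proportional to $\mu(s,m,a)$. |
| 2 | Observe $s'\sim P_f(\cdot\mid s,a)$. |
| 3 | Flip at most one bit, choosing bit $n$ with probability $2^{-N}(m_n\sigma_n(s'))^-/\nu(s',m)$. |

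The mass left unflipped at $(s,m)$ is

$$2^{-N}\Big(d(s)+\sum_n\min\{m_n\alpha_n(s),m_n\beta_n(s)\}\Big)\ \ge\ \tfrac23\,2^{-N}d(s)\ \ge\ \tfrac12\nu(s,m),$$

so Step 3 is well defined. It moves mass $2^{-N}|\sigma_n(s)|$ along each edge of the memory cube in direction $n$, toward $m_n=\operatorname{sign}\sigma_n(s)$. The resulting mass at $(s,m)$ is $\nu(s,m)+2^{-N}\sum_nm_n\sigma_n(s)=\sum_a\mu(s,m,a)$. Hence $\mu$ is invariant, and the controller has occupancy $d$ for every $\xi$. We record two further properties.

* **(P1)** Given $(s,a)$, the memory $m$ is independent of $(B,s')$, and each of its values has probability between $\frac23 2^{-N}$ and $\frac43 2^{-N}$.
* **(P2)** Given $(x,a,B,s')$, the memory is unchanged with probability at least $\frac12$.

### 3.2 Choice of the Parameters

By (P1) and (P2), the controller can follow every path of the forward-state policy $d(s,a)/d(s)$, which has the same law of $(s,a,s')$ as the reference policy. Lemma 3.1 therefore applies to every file $n$. The corresponding function $h_n$ solves a nonsingular linear system whose coefficients are continuous in $\xi$, so it is continuous in $\xi$. Set

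$$g_{n,\pm}(s)=\Big(2^{1-N}\sum_{m:\,m_n=\pm1}h_n(s,m)^2\Big)^{1/2},\qquad g_n=\max\{g_{n,+},g_{n,-}\}.$$

For a function $\zeta(s,a)\in[-\kappa,\kappa]$, let $\sigma[\zeta]$ be defined as $\sigma_n$ with $\zeta$ in place of $\xi_n$. With $g_n$ computed from $\xi$, define

$$\Pi_n(\zeta;\xi)=\sum_sg_n(s)^2\big(\sigma[\zeta](s)^+-2\,\sigma[\zeta](s)^-\big).\tag{6}$$

This function is jointly continuous, and it is concave in $\zeta$ because $z^+-2z^-=\min\{z,2z\}$. The map $\xi\mapsto\prod_n\arg\max_\zeta\Pi_n(\zeta;\xi)$ is thus a correspondence from a compact cube to itself, with nonempty convex values and a closed graph. By the theorem of Kakutani (1941), it has a fixed point. We use this fixed point as $\xi$.

**Remarks.** Bit $n$ can be viewed as a trader who sells an asset at price $g_n^2$ when switching on and buys it back at price $2g_n^2$ when switching off. At the fixed point, each trader is optimal for the prices that the controller itself creates. Lemma 3.1 limits the profit, and duality then places a function with small drift between the two prices. This function will be $\phi$.

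## 4 EVALUATION

### 4.1 Analytical Results

In the following theorems, the FB-MDP is as in Section 2.1 and the reference policy is arbitrary. Each approximating policy has exactly the occupancy $d$ of the reference policy. The proofs are in Appendix C.

**Theorem 4.1.** *The forward-state policy $d(s,a)/d(s)$, with invariant law $d$, $2|\mathcal S|$-approximates the reference policy.*

**Theorem 4.2.** *The $N$-bit controller of Section 3 $(3\cdot10^4N)$-approximates the reference policy.*

**Theorem 4.3.** *If the forward dynamics is deterministic, then some $N$-bit controller 520-approximates the reference policy.*

**Remarks.** The controller of Theorem 4.2 depends on the reference policy only through $d$. For each file, it therefore competes with the policy of occupancy $d$ that is best for that file alone. We have not optimized the constants in Theorems 4.2 and 4.3.

### 4.2 Worst-Case Instances

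The *$k$-path* has states $1,\dots,k$. Action *up* leads to $\min\{s+1,k\}$ and has forward reward 1. Action *down* leads to $\max\{s-1,1\}$ and has forward reward 0. There is one file. Its outage probability is 0 for *down* at state 1, and 1 otherwise. The next two theorems are proved in Appendix D.

**Theorem 4.4.** *For every $k\ge1$ and $c<2k$, the $k$-path has a reference policy that no forward-state policy $c$-approximates. Moreover, some reference policy has forward reward $3/4$ and latency $2k+\frac12$, while every forward-state policy with forward reward at least $3/5$ has latency at least $k^2/10$.*

**Theorem 4.5.** *For all integers $N,b\ge1$, there is an FB-MDP with $N$ latencies, deterministic forward dynamics and one forward objective per state-action pair, together with a reference policy that no $b$-bit controller $c$-approximates for any $c<\sqrt{N/b}/100$.*

**Remarks.** Theorem 4.4 shows that Theorem 4.1 is sharp for every size of the state space, and that a linear gap survives a constant loss of forward reward. It applies to all forward-state policies, so it cannot be avoided by a better critic, a larger network or faster convergence. Theorems 4.3 and 4.5 show that, for deterministic forward dynamics and unrestricted forward objectives, the memory required for a constant factor is $\Theta(N)$ bits.

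## 5 CONCLUSION

For steady-state latency in finite FB-MDPs, the policy class of FB-MOAC loses a worst-case factor of exactly $2|\mathcal S|$, and one bit per latency removes all dependence on the forward MDP. Two questions remain open. We do not know whether the factor $N$ in Theorem 4.2 can be removed for stochastic forward dynamics. We also have no efficient method to compute or learn its fixed point.

## REFERENCES

David Aldous and James Allen Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Mohsen Amidzadeh and Mario Di Francesco. FB-MOAC: A reinforcement learning algorithm for forward-backward Markov decision processes. *Transactions on Machine Learning Research*, 2025.

Anonymous. Multi-objective reinforcement learning for forward-backward Markov decision processes. Manuscript under double-blind review, n.d.

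Simon Apers, Francesco Ticozzi, and Alain Sarlette. Lifting Markov chains to mix faster: Limits and opportunities. *arXiv preprint arXiv:1705.08253*, 2017.

Mathias Beiglböck and Pietro Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 21(1):360–373, 2015.

Tomáš Brázdil, Václav Brožek, Krishnendu Chatterjee, Vojtěch Forejt, and Antonín Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science*, 10(1), 2014.

Fang Chen, László Lovász, and Igor Pak. Lifting Markov chains to speed up mixing. In *ACM Symposium on Theory of Computing, STOC*, 1999.

Burgess Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8:187–190, 1970.

Cyrus Derman and Ralph E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.

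Persi Diaconis, Susan Holmes, and Radford M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10(3):726–752, 2000.

Elyès Jouini and Hédi Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66(1):178–197, 1995.

Igor Kadota, Abhishek Sinha, Elif Uysal-Biyikoglu, Rahul Singh, and Eytan Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking*, 26(6), 2018.

Shizuo Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3):457–459, 1941.

Jan Kallsen and Johannes Muhle-Karbe. Existence of shadow prices in finite probability spaces. *Mathematical Methods of Operations Research*, 73(2), 2011.

Vishrant Tripathi, Rajat Talak, and Eytan Modiano. Age optimal information gathering and dissemination on graphs. In *IEEE Conference on Computer Communications, INFOCOM*, 2019.

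## SUPPLEMENTARY MATERIAL

## A RELATED WORK

**Age of information.** Kadota et al. (2018) prove that stationary randomized scheduling is within a factor of 2 of optimal in broadcast networks with one slot per frame. This corresponds to $|\mathcal S|=1$ in Theorem 4.1. Tripathi et al. (2019) study an agent that visits weighted terminals on a graph. They efficiently compute a random walk whose approximation factor is eight times its mixing time. For equal weights, they obtain a factor of 2 with a policy that uses the ages of the terminals. Theorem 4.3 gives a constant for all weights with one bit per terminal, although it provides no efficient algorithm.

**Memory and lifted chains.** Using a direction bit to avoid diffusion on a path is an idea of Diaconis et al. (2000), and our lower-bound instances build on it. Chen et al. (1999) and Apers et al. (2017) study general lifts that speed up mixing, typically with many copies of each state. A lift may correlate its memory with every transition, whereas a controller cannot anticipate the randomness of $P_f$. This is the main difficulty in Theorem 4.2. Brázdil et al. (2014) use two memory states with stochastic updates for multiple mean-payoff objectives. Their objectives are additive, and the memory serves to settle into recurrent behavior.

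**Proof techniques.** Lemma 3.1 is a form of the standard Dirichlet-form identity for hitting times (Aldous & Fill, 2002). Eq. (4) is a variant of the inequality of Davis (1970), proved in the pathwise style of Beiglböck & Siorpaes (2015). The duality step in Appendix C.2 is the shadow-price argument for markets with transaction costs (Jouini & Kallal, 1995; Kallsen & Muhle-Karbe, 2011). To our knowledge, its use to design the memory of a controller is new.

## B PROOFS OF LEMMAS 3.1 AND 3.2

*Proof of Lemma 3.1.* The chain killed at the first success is finite and transient. Hence $h$ is finite and $h=1+\mathbb E[Bh'|x]$. Since $e=h^2+h'^2-2Bhh'$, we get

$$\mathbb E[e\,|\,x]=\mathbb E[h'^2-h^2\,|\,x]+2h.$$

Stationarity gives $\mathbb Ee=2H$. The second claim follows from $(h'-h)^2\le e$. The third follows from $\mathbb E[\lambda(h^2-h'^2)]=\mathbb E[\lambda(2h-e)]$.

For the last statement, consider the set of states $x$ that cannot reach an action with $O<1$. It is closed for any stationary process with the same law of $(x,a,x')$, and the latency of that process is infinite on it. The set therefore has probability zero. □

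*Proof of Lemma 3.2.* Let $Z_t\ge0$ be jointly stationary with the trajectory. Splitting according to the slot at which the run of 0 ends, and shifting that slot to 0, gives

$$\mathbb EZ_0=\mathbb E\Big[(1-B_0)\sum_{t\text{ in the run of }0}Z_t\Big].\tag{7}$$

Let $X$ be the length of the run of 0. Taking $Z_t$ to be the waiting time gives $\ell=\mathbb E[(1-B)X(X+1)/2]$, so $\mathbb E[(1-B)X^2]\le2\ell$. Taking $Z_t=w(s_t)$ gives $\mathbb Ew\le\mathbb E[(1-B)X\sqrt M]$. Eq. (3) follows by Cauchy–Schwarz.

For Eq. (4), let $V=M+\phi^2/M$, $\hat M=\max\{M,\phi'\}$ and $\hat V=\hat M+\phi'^2/\hat M$. We claim that

$$\hat V-V-\frac{2\phi}{M}(\phi'-\phi)\le4(w'-w)^2.\tag{8}$$

By homogeneity, assume $M=1$, so that $\phi\le1$. If $\phi'\le1$, the left side is $(\phi'-\phi)^2\le4(w'-w)^2$. If $\phi'>1$, it is $(1-\phi)^2+2(1-\phi)(\phi'-1)$. Put $u=1-w$ and $v=w'-1$. Then $1-\phi\le\min\{1,2u\}$ and $\phi'-1=2v+v^2$, so the left side is at most $4u^2+8uv+2v^2\le4(u+v)^2$. This proves Eq. (8).

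The factor $2\phi/M$ lies in $[0,2]$ and is determined before $s'$ is drawn. By stationarity, $\mathbb E(P\phi-\phi)^+=D(\phi)/2$. Hence $\mathbb E[\hat V-V]\le D(\phi)+4\mathbb E(w'-w)^2$.

Finally, $V'=\hat V$ if $B=1$ and $V'=2\phi'$ if $B=0$. From $\mathbb EV'=\mathbb EV$ we obtain $\mathbb E[(1-B)(\hat V-2\phi')]=\mathbb E[\hat V-V]$. Since $\hat V\ge M$, Eq. (4) follows. □

## C APPROXIMATION ANALYSIS

In each proof we fix a file and omit its index. The mean latency is $\ell$ under the reference policy and $H$ under the controller.

### C.1 Analysis without Memory

*Proof of Theorem 4.1.* The law of $(s,a,B,s')$ is the same under both policies. Thus Lemma 3.1 applies, and the identities $\mathbb Eh=H$ and $\mathbb Ee=2H$ also hold under the reference policy.

Let $u_1,\dots,u_X$ be the values of $h$ along the run of 0, and put $u_0=u_{X+1}=0$. Applying Eq. (7) to $Z_t=(1-B_{t-1})h_t^2+(h_t-B_th_{t+1})^2$ gives

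$$2H=\mathbb E\Big[(1-B)\sum_{i=0}^X(u_{i+1}-u_i)^2\Big].$$

Let $u^*=\max_iu_i$. The running maximum of the $u_i$ rises from 0 to $u^*$ in at most $|\mathcal S|$ increments, and each increment is at most the corresponding step. By Cauchy–Schwarz, the squared steps before the first maximum sum to at least $(u^*)^2/|\mathcal S|$. Reading the run backward gives the same bound for the remaining steps.

With $w=h$, we conclude that $\mathbb E[(1-B)M]\le|\mathcal S|H$. Eq. (3) gives $H^2\le2\ell|\mathcal S|H$. □

### C.2 Analysis for General Forward Dynamics

*Proof of Theorem 4.2.* Until the last step, expectations refer to the controller.

**Step 1: the profit is at most $24H$.** Let $\lambda=\mathbf 1\{m_n=1\}$. By stationarity and Eq. (2),

$$\mathbb E[(\lambda'-\lambda)h'^2]=\mathbb E[\lambda(h^2-h'^2)]\le2H.$$

Only flips of bit $n$ contribute to the left side. At state $s$, they carry mass $2^{-N}|\sigma(s)|$ on each of $2^{N-1}$ edges. Therefore

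$$\sum_s\big(\sigma^+g_+^2-\sigma^-g_-^2\big)\le4H.\tag{9}$$

Next, $2H\ge\mathbb E(h'-h)^2\ge\mathbb E\operatorname{Var}(h'\,|\,x,s')$. A variable taking values $z_i$ with probabilities $p_i$ has variance $\sum_{i<j}p_ip_j(z_i-z_j)^2$. Keep only the pair of outcomes "no flip" and "flip bit $n$", and use (P2). This gives

$$2H\ \ge\ \frac12\sum_s2^{-N}|\sigma(s)|\sum_{\{m,\tilde m\}}\big(h(s,m)-h(s,\tilde m)\big)^2\ \ge\ \frac14\sum_s|\sigma|\,(g_+-g_-)^2.\tag{10}$$

The inner sum ranges over the edges in direction $n$, and the last step is the triangle inequality in $\mathbb R^{2^{N-1}}$.

Since $g_-^2\le g^2\le2g_+^2+2(g_+-g_-)^2$, Eqs. (9) and (10) give

$$\Pi_n(\xi_n;\xi)\le2\cdot4H+2\cdot8H=24H.$$

**Step 2: a function with small drift.** For every $\zeta$,

$$\Pi_n(\zeta;\xi)=\min_{g^2\le\phi\le2g^2}\sum_s\phi(s)\sigma[\zeta](s)=\min_{g^2\le\phi\le2g^2}\sum_{s,a}d(s,a)\zeta(s,a)\big(\phi(s)-P\phi(s,a)\big).$$

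The last sum is bilinear in $(\zeta,\phi)$, and its maximum over $\zeta$ is $\kappa D(\phi)$. Both variables range over compact convex sets, so the minimax theorem lets us exchange the maximum and the minimum. Since $\xi_n$ is a maximizer, there is a function $\phi$ on $\mathcal S$ with

$$g^2\le\phi\le2g^2,\qquad D(\phi)\le24H/\kappa=72NH.\tag{11}$$

Set $w=\sqrt\phi$, $q(x)=h(x)^2/\phi(s)$ and $p=1+1/N$.

The uniform average of $q$ over $m$ is at most 1. Hence $q\le2^N$, and so $q^{1/N}\le2$. On the half-cube that attains $g$, the average of $q$ is at least $1/2$, so the average of $q^p$ there is at least $1/4$. By (P1),

$$\mathbb E[q\,|\,s,a]\le\tfrac43,\qquad\tfrac1{12}\le\mathbb E[q^p\,|\,s,a]\le\tfrac83.\tag{12}$$

**Step 3: the increments of $w$ are small.** Let $F=\phi q^p$. Expanding with $h^2=\phi q$ and $h'^2=\phi'q'$ verifies the identity

$$F'-F=p\,q^{1/N}(h'^2-h^2)-\tfrac1N\,q^p(\phi'-\phi)+R,$$

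where $R=\phi'q^p\,[\,u^p-1-p(u-1)\,]$ and $u=q'/q$.

Take expectations and use $\mathbb EF'=\mathbb EF$. We have $pq^{1/N}\le4$ and $\mathbb E(P\phi-\phi)^+=D(\phi)/2$. Thus Eqs. (2), (11) and (12) give

$$\mathbb ER\ \le\ 4\cdot2H+\frac1N\cdot\frac83\cdot\frac{D(\phi)}2\ \le\ 104H.$$

For a lower bound on $R$, use $u^p\ge u+(p-1)u\ln u$ and $u\ln u\ge2u-2\sqrt u$. Together they give $u^p-1-p(u-1)\ge(\sqrt u-1)^2/N$, that is,

$$NR\ge q^{1/N}\big(h'-\sqrt q\,w'\big)^2.$$

Since $\sqrt q\,(w'-w)=(\sqrt q\,w'-h')+(h'-h)$, it follows that

$$q^p(w'-w)^2\le2NR+4(h'-h)^2.$$

The right side has expectation at most $208NH+8H\le216NH$. By (P1) and the lower bound in Eq. (12),

$$\mathbb E(w'-w)^2\le12\cdot216NH=2592NH.\tag{13}$$

**Step 4: the value after a success is small.** Given $(s,a,B,s')$, properties (P1) and (P2) give each value of $m'$ probability at least $\frac13 2^{-N}$. Hence $\mathbb E[h'^2\,|\,s,a,B,s']\ge g(s')^2/6\ge\phi'/12$, and

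$$\mathbb E[(1-B)\phi']\le12\,\mathbb Ee=24H.\tag{14}$$

**Step 5: comparison with the reference policy.** Eqs. (11), (13) and (14) involve only the law of $(s,a,B,s')$, so they also hold under the reference policy. There, Eq. (4) gives

$$\mathbb E[(1-B)M]\le48H+72NH+10368NH\le10488NH.$$

Under the controller, Eq. (12) gives $H=\mathbb E[w\sqrt q]\le\sqrt{4/3}\;\mathbb Ew$, and $\mathbb Ew$ is the same under both policies. By Eq. (3),

$$H^2\le\tfrac43\cdot2\ell\cdot10488NH.$$

Thus $H\le27968N\ell$. □

### C.3 Analysis for Deterministic Forward Dynamics

*Proof of Theorem 4.3.* We attach bits to the reference trajectory and then read off a controller. The bits may depend on future actions, which is harmless because the forward dynamics has no randomness to anticipate.

**Switching rates.** For $u\le t$, let $K(u,t)=K(t,u)=\prod_{v=u}^{t-1}O(a_v)$. Define

$$W_t=\sum_{u\in\mathbb Z}K(u,t),\qquad\rho_t=\frac1{4W_t},\qquad\theta_t=\sum_{u\le t}K(u,t)\rho_u.$$

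By stationarity, $\mathbb EW_0=2\ell-1$, so $\mathbb E[1/\rho]\le8\ell$. Also $\theta'=O\theta+\rho'$.

We claim that $\theta_t\le1$. For $j\ge0$, let $I_j=\{u\le t:2^{-j-1}<K(u,t)\le2^{-j}\}$. For $u\le v$ in $I_j$, we have $K(u,v)=K(u,t)/K(v,t)>1/2$. Hence $W_u\ge|I_j|/2$ for all $u\in I_j$, so $I_j$ contributes at most $2^{-j-1}$ to $\theta_t$. Summing over $j$ proves the claim.

**The controller.** Given the whole trajectory, let the bits of different files be independent Markov chains on $\{0,1\}$. Write $\lambda$ for the bit of the fixed file. It has $\mathbb P(\lambda_t=1)=\theta_t$ and evolves as follows.

1. Multiply $\lambda$ by a fresh Bernoulli variable $C$ with mean $O$.
2. If the result is 0, set it to 1 with probability $\rho'/(1-O\theta)$, which lies in $[\rho',1]$.

Let $J$ indicate that the bit is set in the second step, so that $\lambda'=C\lambda+J$. These transitions are consistent with the marginals $\theta_t$, so they define a jointly stationary process.

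Let $x$ consist of $s$ and all $N$ bits. Use the conditional laws of $a$ given $x$, and of the next bits given $(x,a)$, as a controller. Since $s'$ is a function of $(s,a)$, the law of $x$ is invariant for this controller, and the law of $(x,a,x')$ is the same as in the labeled process. Hence the controller has occupancy $d$, Lemma 3.1 applies, and Eq. (2) holds in the labeled process.

**The latency.** As in Step 1 of Appendix C.2, $\mathbb E[(\lambda'-\lambda)h'^2]\le2H$. Also $\mathbb E[(1-C)h^2]=\mathbb E[(1-B)h^2]\le2H$. Since $J=\lambda'-\lambda+(1-C)\lambda$,

$$\mathbb E[Jh'^2]\le2H+2\,\mathbb E[(1-C)h^2]+2\,\mathbb E(h'-h)^2\le10H,$$

$$\mathbb E[Jh^2]\le2\,\mathbb E[Jh'^2]+2\,\mathbb E(h'-h)^2\le24H.$$

Condition on the trajectory and on the other files' bits. The event $J=1$ has probability $\rho'$ and is contained in $\{\lambda'=1\}$, on which $h'$ is constant. Thus $\mathbb E[\rho'\lambda'h'^2]\le10H$. Given also $\lambda=0$, the event $J=1$ has probability at least $\rho'$. Thus $\mathbb E[\rho'(1-\lambda)h^2]\le24H$. By Cauchy–Schwarz,

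$$H=\mathbb E[\lambda'h']+\mathbb E[(1-\lambda)h]\le\sqrt{8\ell}\,\big(\sqrt{10H}+\sqrt{24H}\big).$$

Since $(\sqrt{10}+\sqrt{24})^2<65$, we obtain $H\le520\ell$. □

## D ANALYSIS OF THE WORST-CASE INSTANCES

*Proof of Theorem 4.4.* For an integer $X\ge2k$, repeat $X-k$ actions *up* followed by $k$ actions *down*, with a uniformly random phase. This policy has forward reward $1-k/X$ and latency $(X+1)/2$.

Now take a forward-state policy with occupancy $d$, finite latency $H$ and forward reward at least $1-\delta$, where $\delta<1/2$. Let $c_j=d(j,\textit{down})$, so that $\sum_jc_j\le\delta$. Flow balance gives $d(j,\textit{up})=c_{j+1}$ for $j<k$. Hence $d(k)\ge1-2\delta>0$, and finiteness of $H$ forces every $c_j$ to be positive.

Put $h(0)=0$ and $\Delta_j=h(j)-h(j-1)$. Multiplying the equation for $h(j)$ by $d(j)$ gives $c_j\Delta_j-c_{j+1}\Delta_{j+1}=d(j)$, where the second term is absent for $j=k$. Thus $c_j\Delta_j\ge d(k)$ for all $j$, and

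$$H\ \ge\ d(k)h(k)\ \ge\ (1-2\delta)^2\sum_{j=1}^k\frac1{c_j}\ \ge\ (1-2\delta)^2\,\frac{k^2}\delta.$$

With $\delta=k/X$, the ratio of this bound to $(X+1)/2$ tends to $2k$ as $X\to\infty$. For the second statement, take $X=4k$ and $\delta=2/5$. □

*Proof of Theorem 4.5.* Run $N$ copies of the $k$-path in parallel, with $k$ even and sufficiently large. An action is a vector $a\in\{-1,1\}^N$ that moves every copy, and file $n$ belongs to copy $n$. The forward objectives are the indicators of the state-action pairs.

The reference policy runs the periodic policy above with $X=2k$ in each copy, using independent phases. Its occupancy is uniform, and every latency equals $k+\frac12$.

A controller that loses no forward reward must also have uniform occupancy. Given $s$, the signs $a_n$ are then independent and unbiased. In terms of mutual information,

$$\sum_nI(a_n;m\,|\,s)\le I(a;m\,|\,s)\le b\ln2.$$

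Pinsker's inequality gives $\mathbb E\big[\mathbb E[a_n|x]^2\big]\le2I(a_n;m\,|\,s)$. Hence some $n$ satisfies $\mathbb E\big|\mathbb E[a_n|x]\big|\le\varepsilon$, where $\varepsilon=\sqrt{2b/N}$.

Let $z_t$ be the position of this copy. Its increment equals $a_n$ unless the move is blocked at an endpoint, which has probability $1/k$. Split $a_n$ into $\mathbb E[a_n|x]$ and a martingale difference of variance at most 1. Doob's $L^2$ inequality gives

$$\mathbb E\max_{0\le j\le t}|z_j-z_0|\le\varepsilon t+t/k+2\sqrt t.$$

For $t=\lfloor k/(16\varepsilon)\rfloor$ and $k$ large in terms of $\varepsilon$, this is at most $k/8$. The maximum therefore reaches $k/2$ with probability at most $1/4$. Since $z_0>k/2$ with probability $1/2$, the copy avoids state 1 in slots $0,\dots,t$ with probability at least $1/4$. The mean latency of file $n$ is thus at least

$$\frac{t+1}4\ \ge\ \frac k{64\varepsilon}\ \ge\ \frac{k+\frac12}{100}\sqrt{\frac Nb},$$

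where the last step holds for $k\ge5$. □

## E RELATION TO OTHER FORMULATIONS

**Long horizons.** Consider the finite-horizon objectives of Anonymous (n.d.) with $\gamma=1$ and zero terminal latency, divided by the horizon $T$. Take history-dependent policies whose objectives converge to finite limits as $T\to\infty$. Shift each trajectory by a uniformly random time and pass to a weakly convergent subsequence. The limit is a steady-state policy with the same forward reward. Its latencies are no larger, because $L_n(0)$ is an increasing limit of functions of finitely many actions. Reference policies thus dominate all such limits.

**Fixed initial state.** Suppose that every forward state can be reached from every other. Mix the reference policy, with weight $\epsilon$, with the steady state of uniformly random actions. The objectives change by $\mathcal O(\epsilon)$, and $d$ acquires full support. The policy of Theorem 4.1 is then irreducible. For Theorem 4.2, (P1) and (P2) show that each recurrent class is a union of sets $\mathcal S\times\{m\}$. Drawing the initial memory from its invariant marginal selects each class with its invariant probability. Both policies therefore attain their steady-state objectives in the long run from every initial forward state.

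**Durations and weights.** If the term 1 in Eq. (1) is replaced by an action-dependent duration in $[c_-,c_+]$, with $c_->0$, every latency lies between $c_-$ and $c_+$ times its unit-slot value. The upper bounds then hold with an extra factor $c_+/c_-$. Fixed popularity weights cost nothing, since each file is bounded separately. Our theorems do not cover arbitrary time-varying weights, discounting or continuous forward states.

**Acknowledgments.** The proofs of Theorems 4.1 and 4.2 use only the stationarity of the reference process and the conditional law of $(B_t,s_{t+1})$ given the past and $a_t$. With latency defined as the mean waiting time, they therefore also hold against reference policies that observe past outages, including age-aware schedulers.
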